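# Iterative Regularization by the Levenberg–Marquardt SQP Method beyond the Tangential Cone Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burger and Mühlhuber analyzed the Levenberg–Marquardt SQP method for state equations that are affine in the parameter and satisfy a tangential cone condition. We show that affinity can be replaced by a weaker comparability condition, and that both conditions are needed only modulo a second-order correction of the parameter, which the algorithm does not use. The skew-symmetric part of the derivative of the correction must be controlled by a seminorm whose widths satisfy $\sum\sigma_n/n<\infty$. If the correction is nonzero, the penalty parameters must decrease geometrically. Under these hypotheses we prove local strong convergence for exact data, and regularization by the discrepancy principle, supplemented in a degenerate case by a minimal number of steps. No source condition, stability estimate or uniqueness is assumed.

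The result applies to the identification of sources and, for nonvanishing states, of potentials and planar Robin coefficients, from *arbitrary* bounded linear observations. This includes cases in which the cone condition is false, and it yields local convergence of the classical Levenberg–Marquardt iteration for these problems. The summability condition is sharp: for every non-summable bound on the widths we construct an analytic problem with unbounded iterates from arbitrarily good initial values.

**Keywords:** Parameter Identification, Sequential Quadratic Programming, Iterative Regularization, Range Invariance, Triangular Truncation.

**AMS Subject Classification:** 65J20, 35R30, 90C55, 47B10

## 1 Introduction

Coefficients of partial differential equations usually have to be recovered from measurements on a small part of the domain or of its boundary. Convergence proofs for Levenberg–Marquardt methods, however, typically rest on a *tangential cone condition*, which can seldom be verified unless the whole state is observed (cf. the discussion in [14]). This also limits the main result of Burger and Mühlhuber [1, Theorems 3.4 and 3.5] on the *Levenberg–Marquardt SQP method* (LMSQP).

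We extend that result by exempting from the cone condition a part of the Taylor remainder that can be compensated by changing the parameter. Without such a correction we recover the local convergence statement of [1], under weaker structural assumptions and with a smaller discrepancy constant. If the whole remainder can be compensated, the observation operator is arbitrary. In return, the correction must satisfy a compactness condition and the penalty parameters must decay geometrically, as they do in Example 5.1 of [1].

Section 2 introduces the assumptions, and Section 3 proves the main results, Theorems 3.7 and 3.8. Section 4 treats applications. Section 5 shows that the compactness condition is sharp, and Section 6 lists what remains open.

### 1.1 Notations and Definitions

Let $X,Y$ be real Banach spaces, $Q,Z$ real Hilbert spaces and $E\in\mathcal L(X,Z)$. We write $x=(u,q)\in X\times Q$, with $\|x\|=\|u\|+\|q\|$, and call $x$ a *solution* if
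$$e(u,q)=f,\qquad Eu=z.$$
We fix a solution $\hat x=(\hat u,\hat q)$. Throughout, $e$ is continuously Fréchet differentiable near $\hat x$, the operator $e_u(\hat x):X\to Y$ has a bounded inverse, and the data satisfy $\|z^\delta-z\|\le\delta$.

By the implicit function theorem, the points near $\hat x$ with $e(x)=f$ are of the form $x(p)=(S(p),p)$, where $S$ is a Lipschitz continuous $C^1$ map. We set $F=ES$.

Given $x_k$ and $\beta_k>0$, the LMSQP method defines $x_{k+1}$ as the solution of
$$\|Eu-z^\delta\|^2+\beta_k\|q-q_k\|^2\to\min\quad\text{subject to}\quad e(x_k)+e'(x_k)(x-x_k)=f. \tag{1.1}$$

### 1.2 Cone Conditions and Range Invariance

The cone condition
$$\|F(p)-F(q)-F'(q)(p-q)\|\le\eta\|F(p)-F(q)\| \tag{1.2}$$
underlies the analysis of the Landweber iteration [7] and of the Levenberg–Marquardt method [6, 16]. Rates for the latter are known under source conditions and further restrictions on $F'$ [8, 11]. Stability estimates provide another route [9]; see also [10] for quadratic convergence in Robin problems. All-at-once Gauss–Newton methods are studied under cone conditions in [13, 15].

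An alternative hypothesis, which does not involve $E$, is *range invariance* of $F'$. It has been used for regularized Newton-type methods in [12, 3, 2]. The work closest to ours is that of Kaltenbacher [14], who exploits it for variational and Newton-type methods with boundary observations. Our correction for the potential problem is the counterpart of the change of variables used there. In the frozen Newton method of [14, Theorem 2], the penalty is centered at a fixed element, so that the errors obey a contractive recursion.

In (1.1) the center moves, and nonlinear errors accumulate. We know of no earlier convergence theorem for this method, or for the classical Levenberg–Marquardt method, under range invariance without a cone, source or stability condition. Section 5 shows that range invariance alone does not suffice.

The accumulated error is a line integral along a path of finite quadratic variation, the borderline case in which Young's estimate [18] fails. Our main step is to show that the increments of this path are almost orthogonal. Compactness then improves the estimate enough for Young's subdivision argument to apply.

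## 2 The SQP Method and Corrected Linearizations

### 2.1 The Iteration in the Parameter Space

For $x$ near $\hat x$, the linearized state equation assigns to $p\in Q$ the state
$$U(x,p)=u-e_u(x)^{-1}\big(e(x)-f+e_q(x)(p-q)\big).$$
The affine map $EU(x,\cdot)$ has the linear part $G(x)=-Ee_u(x)^{-1}e_q(x)$. Hence (1.1) has a unique solution, which depends continuously on $(x_k,z^\delta)$. With $s_k=q_{k+1}-q_k$ and $y_k=Eu_k-z^\delta$, it satisfies
$$u_{k+1}=U(x_k,q_{k+1}),\qquad \beta_ks_k=-G(x_k)^*y_{k+1}. \tag{2.1}$$
In terms of the Taylor remainder $r(x,p)=f-e(x)-e'(x)(x(p)-x)$ we have
$$U(x,p)=S(p)+e_u(x)^{-1}r(x,p). \tag{2.2}$$

### 2.2 Nonlinearity Conditions

The following conditions are imposed for $x,\tilde x$ near $\hat x$ and $q,p,p'$ near $\hat q$.

**Assumption 1.** A *correction* $c(x,p)\in Q$ and a continuous seminorm $|\cdot|_*$ on $Q$ are given such that:

(i) $c$ has a Lipschitz continuous derivative, and $c$ and $c'$ vanish at all points $(x(p),p)$.

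(ii) The map $c_p(q):=c(x(q),p)$ has a Lipschitz continuous derivative, uniformly in $p$, and for $h,h'\in Q$
$$|\langle c_p'(q)h,h'\rangle-\langle c_p'(q)h',h\rangle|\le C\|q-p\|\big(|h|_*\|h'\|+\|h\|\,|h'|_*\big).$$

(iii) $\sum_{n\ge1}\sigma_n/n<\infty$, where the *widths* are
$$\sigma_n=\inf_{V}\ \sup\{|h|_*: h\in V,\ \|h\|\le1\}$$
and $V$ ranges over the closed subspaces of codimension at most $n$.

The choice $c\equiv0$ is always admissible. We define the corrected linearization
$$m(x,p):=EU\big(x,p+c(x,p)\big)=F(p)+Ee_u(x)^{-1}\big(r(x,p)-e_q(x)c(x,p)\big).$$

**Assumption 2.** There are constants $0\le\gamma<1$ and $M$ such that
$$\|m(x,\hat q)-z\|\le\gamma\|Eu-z\|, \tag{2.3}$$
$$\|m(x,p)-m(x,p')\|\le M\|m(\tilde x,p)-m(\tilde x,p')\|+M\|p-p'\|\big(\|Eu-z\|+\|E\tilde u-z\|\big). \tag{2.4}$$

**Assumption 3.** There is $\kappa\ge1$ with $\gamma\kappa<1$ such that $\beta_{k-1}\le\kappa^2\beta_k$ and $\beta_k\le\beta_0$ for all $k\ge1$. If $c\not\equiv0$, then also $\beta_{k+1}\le\theta^2\beta_k$ for all $k$, with some $\theta\in(0,1)$. The discrepancy constant satisfies
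$$\tau>\frac{1+\gamma}{1-\gamma\kappa}.$$

**Proposition 2.1.** *(a) If the range condition*
$$r(x,p)=e_q(x)c(x,p) \tag{2.5}$$
*holds, then Assumption 2 holds with $\gamma=0$ and $M=1$ for every $E$.*

*(b) Suppose the hypotheses of [1] hold near $\hat x$. That is, $\|Ee_u(x)^{-1}r(x,\hat q)\|\le\gamma\|Eu-z\|$ with $\gamma<1$, and $e(u,q)=A(u)+N(u,q)$ with $N$ linear in $q$ and*
$$\|Ee_u(x)^{-1}A'(\tilde u)w\|\le\gamma_2\|Ew\|,\qquad \|Ee_u(x)^{-1}N_u(\tilde x)w\|\le\gamma_3\|Ew\|\qquad(w\in X).$$
*Then Assumption 2 holds with $c\equiv0$.*

*Proof.* In (a) we have $m(x,p)=F(p)$. In (b), (2.3) is the first hypothesis. Put $h=p-p'$ and $w=e_u(\tilde x)^{-1}N(\tilde u,h)$, so that $G(\tilde x)h=-Ew$ and
$$-G(x)h=Ee_u(x)^{-1}e_u(\tilde x)w+Ee_u(x)^{-1}\big(N(u,h)-N(\tilde u,h)\big).$$
The first term has norm at most $(\gamma_2+\gamma_3)\|G(\tilde x)h\|$. For the second, use the bound on $N_u$ at the parameters $\hat q$ and $\hat q+\rho h/\|h\|$, with a fixed small $\rho$, and integrate from $\tilde u$ to $u$. By linearity in $q$, its norm is at most $2\gamma_3\rho^{-1}\|h\|\|E(u-\tilde u)\|$. This proves (2.4). □

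In the present notation, [1] requires $\tau>1+(1+\kappa)/(1-\gamma\kappa)$. Under (2.5), Assumption 3 admits every $\kappa$ and every $\tau>1$.

## 3 Convergence Analysis

Assumptions 1–3 are in force in this section. The generic constant $C$ is independent of $\delta$, $\beta_0$ and the iteration index. It depends on $E$ only through the constants and the neighborhood in Assumption 2.

We choose closed balls $\mathcal B$ around $\hat q$ and $\mathcal U\supset S(\mathcal B)$ around $\hat u$ on which the assumptions hold. They will be shrunk a finite number of times.

### 3.1 Preliminary Results

Assumption 1(i) gives
$$\|c'(x,p)\|\le C\|x-x(p)\|,\qquad \|c(x,p)\|\le C\|x-x(p)\|^2. \tag{3.1}$$
Let $\psi(p)=\|m(\hat x,p)-z\|$, so that $\psi(\hat q)=0$. Taking one of the two base points in (2.4) equal to $\hat x$, and using (2.3), we find
$$\|m(x,p)-m(x,p')\|\le M\big(\psi(p)+\psi(p')+\|p-p'\|\|Eu-z\|\big), \tag{3.2}$$
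$$\psi(p)\le C\big(\|m(x,p)-z\|+\|Eu-z\|\big). \tag{3.3}$$

If $\bar x\in\mathcal U\times\mathcal B$ is any solution, then $m(\bar x,\bar q)=z$, and (3.3) gives $\psi(\bar q)=0$. By (3.2), inequality (2.3) then holds for $\bar q$ with the constant $\gamma+M\|\bar q-\hat q\|$. After shrinking $\mathcal B$ and slightly enlarging $\gamma$, we may therefore assume that (2.3) holds for all such $\bar q$ and that
$$\mu:=1-\gamma\kappa-(1+\gamma)/\tau>0.$$

We use the abbreviations
$$d_k=\|u_k-S(q_k)\|,\qquad a_k=\max\{\|y_k\|,\tau\delta\},\qquad w_0=a_0/\sqrt{\beta_0},$$
and, for $l\ge1$,
$$w_l=a_l/\sqrt{\beta_{l-1}},\qquad b_l=a_l+a_{l-1},\qquad \omega_l=w_l^2+w_{l-1}^2+\|s_{l-1}\|^2+d_{l-1}^2.$$
They satisfy
$$\|Eu_k-z\|\le2a_k,\qquad a_k\le\kappa\sqrt{\beta_k}\,w_k,\qquad b_l\le C\sqrt{\beta_{l-1}\omega_l}.$$

By (2.1), for $x_j\in\mathcal U\times\mathcal B$ and $p\in\mathcal B$,
$$\langle s_j,q_{j+1}-p-c(x_j,p)\rangle=-\beta_j^{-1}\langle y_{j+1},Eu_{j+1}-m(x_j,p)\rangle. \tag{3.4}$$
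Equivalently,
$$\|q_{j+1}-p\|^2-\|q_j-p\|^2+\|s_j\|^2=2\langle s_j,c(x_j,p)\rangle-\frac2{\beta_j}\langle y_{j+1},Eu_{j+1}-m(x_j,p)\rangle. \tag{3.5}$$

**Lemma 3.1.** *Let $x_j$ and a solution $\bar x$ lie in $\mathcal U\times\mathcal B$. Put $\chi_j=1$ if $\|y_{j+1}\|\le\tau\delta$, and $\chi_j=0$ otherwise. Then*
$$\begin{aligned}&\|q_{j+1}-\bar q\|^2+\|s_j\|^2+(\gamma\kappa+2\mu)w_{j+1}^2\\&\qquad\le\|q_j-\bar q\|^2+\gamma\kappa w_j^2+2\langle s_j,c(x_j,\bar q)\rangle+2\chi_j\tau^2\delta^2/\beta_j,\end{aligned} \tag{3.6}$$
$$\|q_{j+1}-\bar q\|^2+\omega_{j+1}\le C\big(\|x_j-\bar x\|^2+w_j^2\big). \tag{3.7}$$
*If moreover $q_{j+1}\in\mathcal B$, then*
$$d_{j+1}\le\tfrac12(d_j+\|s_j\|). \tag{3.8}$$

*Proof.* Take $p=\bar q$ in (3.5), and use
$$\|z^\delta-m(x_j,\bar q)\|\le\gamma a_j+(1+\gamma)a_{j+1}/\tau,\qquad \|y_{j+1}\|^2\ge a_{j+1}^2-\chi_j\tau^2\delta^2,$$
together with $2a_ja_{j+1}/\beta_j\le\kappa(w_j^2+w_{j+1}^2)$. This gives (3.6).

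Estimate (3.7) follows from (3.6), (3.1), Young's inequality and $\tau^2\delta^2/\beta_j\le\kappa^2w_j^2$.

Finally, (2.2) and the continuity of $e'$ give $d_{j+1}\le\eta\|x_j-x(q_{j+1})\|\le\eta(d_j+C\|s_j\|)$, where $\eta$ is arbitrarily small on small balls. □

Since the iterates are infeasible, we compare with nearby parameters that reproduce their observations.

**Lemma 3.2.** *There is a ball $\mathcal V\subset\mathcal U\times\mathcal B$ around $\hat x$ such that, whenever $x_{l-1},x_l\in\mathcal V$, some $p_l\in\mathcal B$ satisfies*
$$\|p_l-q_l\|\le C\omega_l,\qquad\psi(p_l)\le Cb_l.$$

*Proof.* By (3.1), the map $p\mapsto q_l-c(x_{l-1},p)$ is $\frac12$-Lipschitz near $\hat q$. It therefore has a fixed point $p_l$ with
$$\|p_l-q_l\|\le2\|c(x_{l-1},q_l)\|\le C(d_{l-1}+\|s_{l-1}\|)^2.$$
Then $m(x_{l-1},p_l)=Eu_l$, and (3.3) applies. □

### 3.2 Accumulation of the Corrections

Suppose that $x_0,\dots,x_N\in\mathcal V$, and set $W_N=\sum_{l=1}^N\omega_l$. For an interval $I=\{k,\dots,n\}\subset\{1,\dots,N\}$ and $p\in\mathcal B$ we write
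$$\omega(I)=\sum_{l\in I}\omega_l,\qquad J(I,p)=\sum_{j=k}^{n-1}\langle s_j,c(x_j,p)\rangle,\qquad \varrho(I,p)=\min_{l\in I}\|q_l-p\|+\omega(I)^{1/2}.$$
Let $\Gamma_N$ be the least number $\Gamma\ge1$ such that $|J(I,p)|\le\Gamma\varrho(I,p)^3$ for all $I$ and $p$. It is finite because $\omega(I)=0$ implies $J(I,p)=0$.

The next three lemmas assume
$$\Gamma_NW_N^{1/2}\le1. \tag{S$_N$}$$
Their constants do not depend on $\Gamma_N$. The first adapts the minimal residual argument of [7], which is also used in [1].

**Lemma 3.3.** *Under* (S$_N$), *$\|q_i-q_{i'}\|^2\le C\omega(I)$ for all $i,i'\in I$.*

*Proof.* Let $l$ minimize $b_l$ over $I$. For $j+1\in I$, estimates (2.3), (3.2) and Lemma 3.2 yield
$$\|Eu_{j+1}-m(x_j,p_l)\|\le C(b_{j+1}+b_l)\le Cb_{j+1}.$$
For $p=p_l$, the last term of (3.5) thus has modulus at most $C\omega_{j+1}$. Summing (3.5) over the steps of the interval $I'$ with endpoints $i$ and $l$ gives
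$$\|q_i-p_l\|^2\le\|q_l-p_l\|^2+C\omega(I)+2|J(I',p_l)|.$$
Since $\varrho(I',p_l)\le C\omega(I)^{1/2}$, the last term is at most $C\Gamma_N\omega(I)^{3/2}\le C\omega(I)$. The triangle inequality completes the proof. □

**Lemma 3.4 (Almost Orthogonality).** *Assume* (S$_N$) *and $\beta_{k+1}\le\theta^2\beta_k$ for all $k$. Let $l_0<\dots<l_R$ lie in $I$, and put $\Delta_i=q_{l_i}-q_{l_{i-1}}$. Then, for every unit vector $h$,*
$$\Big(\sum_{i=1}^R|\langle\Delta_i,h\rangle|\Big)^2\le\sum_{i,i'=1}^R|\langle\Delta_i,\Delta_{i'}\rangle|\le C\omega(I)\big(1+R^2\Gamma_N\omega(I)^{1/2}\big).$$

*Proof.* The first inequality follows by expanding $\|\sum\pm\Delta_i\|^2$ with suitable signs. Put $I_i=\{l_{i-1},\dots,l_i\}$. By Lemma 3.3, the diagonal terms add up to at most $C\sum_i\omega(I_i)\le2C\omega(I)$.

Let $i<i'$, $p=p_{l_{i'}}$ and $p'=p_{l_{i'-1}}$. Subtract the identities (3.4) for $p$ and $p'$, sum over $l_{i-1}\le j<l_i$, and use (3.2). We obtain
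$$|\langle\Delta_i,p-p'\rangle|\le|J(I_i,p)|+|J(I_i,p')|+C\sum_{j=l_{i-1}}^{l_i-1}\frac{a_{j+1}}{\beta_j}\big(b_{l_{i'}}+b_{l_{i'-1}}+\|p-p'\|a_j\big).$$
By Lemmas 3.2 and 3.3, the quantities $\varrho(I_i,p)$, $\varrho(I_i,p')$, $\|p-p'\|$ and $\|\Delta_i\|$ are at most $C\omega(I)^{1/2}$. Moreover $\|\Delta_{i'}-(p-p')\|\le C\omega(I)$. Apart from the terms containing $b$, each pair $(i,i')$ therefore contributes at most $C\Gamma_N\omega(I)^{3/2}$.

In the remaining terms the index $l$ of $b_l$ satisfies $l\ge j+1$, so
$$\beta_j^{-1}a_{j+1}b_l\le C\theta^{\,l-j-1}\sqrt{\omega_{j+1}\omega_l}.$$
Each pair $(j,l)$ occurs at most twice in the sum over $i<i'$. These terms thus add up to at most $C\omega(I)/(1-\theta)$. □

**Lemma 3.5.** *There are constants $\Gamma_*,\Gamma^*$ such that* (S$_N$) *implies $\Gamma_N\le\Gamma_*$ and, if $x_{N+1}\in\mathcal V$, also $\Gamma_{N+1}\le\Gamma^*$.*

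*Proof.* There is nothing to prove if $c\equiv0$. Otherwise fix $I=\{k,\dots,n\}$ with $k<n$ and $\omega(I)>0$, fix $p\in\mathcal B$, and put $\varrho=\varrho(I,p)$.

*Step 1: Passage to a line integral.* Let $q(t)$, $0\le t\le T$, run through the polygon $q_k,\dots,q_n$. The segment from $q_j$ to $q_{j+1}$ is traversed at constant speed in time $\omega_j+\omega_{j+1}$. Then $T\le2\omega(I)$, and the time between two distinct vertices is at least the weight $\omega$ of their index interval. Lemma 3.3 and $\|s_j\|^2\le\omega_{j+1}$ imply
$$\|q(t)-q(t')\|\le C|t-t'|^{1/2},\qquad\|q(t)-p\|\le C\varrho. \tag{3.9}$$
On the $j$-th segment, (3.1) gives $\|c(x_j,p)-c_p(q(t))\|\le C\varrho(d_j+\|s_j\|)$. Hence $J(I,p)$ differs from
$$\Theta=\int_0^T\langle c_p(q(t)),q'(t)\rangle\,dt$$
by at most $C\varrho\,\omega(I)\le C\varrho^3$.

*Step 2: Variation in the seminorm.* Divide $[0,T]$ into $2^i$ equal intervals, and let $V_i$ be the sum of the seminorms $|\cdot|_*$ of the corresponding increments of $q$. We claim that
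$$V_i\le C(2^iT)^{1/2}g_i,\qquad g_i:=2^{-i/32}+\sigma_{2^{\lfloor i/32\rfloor}}. \tag{3.10}$$
By Assumption 1(iii) and the monotonicity of $\sigma_n$, we have $\sum g_i<\infty$.

Group the intervals into blocks of $R=2^{\lfloor i/8\rfloor}$ consecutive ones. A block has length $T'=2^{-i}RT$, and
$$R^2\Gamma_NT'^{1/2}\le2^{5i/16-i/2}\,\Gamma_NT^{1/2}\le\sqrt2.$$
Let $D_1,\dots,D_R$ be the increments in one block, and let $h$ be a unit vector. Mark those vertices in the block that are adjacent to one of its $R+1$ partition points. There are at most $2R+2$ of them.

The function $\langle q(t),h\rangle$ is monotone on each segment. Thus $\sum_\nu|\langle D_\nu,h\rangle|$ is bounded by its variation along the marked vertices plus the contributions of two end pieces. If the block contains no vertex, there is just one piece. Lemma 3.4 and (3.9) now give
$$\sum_{\nu=1}^R|\langle D_\nu,h\rangle|\le CT'^{1/2}.$$

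Let $P$ be an orthogonal projection of rank at most $n_i=2^{\lfloor i/32\rfloor}$. Applying the last estimate to an orthonormal basis of its range gives $\sum_\nu\|PD_\nu\|\le Cn_iT'^{1/2}$. Also $\sum_\nu\|D_\nu\|\le C(RT')^{1/2}$ by (3.9). Splitting $D_\nu=PD_\nu+(D_\nu-PD_\nu)$ and taking the infimum over $P$, we obtain
$$\sum_\nu|D_\nu|_*\le C(RT')^{1/2}\big(n_iR^{-1/2}+\sigma_{n_i}\big).$$
Summation over the $2^i/R$ blocks proves (3.10).

*Step 3: Dyadic subdivision.* For the partition into $2^i$ intervals, let $\Theta_i$ be the sum of the trapezoidal terms
$$\tfrac12\langle c_p(q(t))+c_p(q(t')),\,q(t')-q(t)\rangle$$
over consecutive points $t<t'$. Since the polygon is Lipschitz continuous, $\Theta_i\to\Theta$. By (3.1) and (3.9), $|\Theta_0|\le C\varrho^3$.

Inserting a point $\xi$ between $\xi-h$ and $\xi+h'$ changes the sum by
$$\tfrac12\langle c_p(\xi)-c_p(\xi-h),h'\rangle-\tfrac12\langle c_p(\xi+h')-c_p(\xi),h\rangle.$$
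Up to an error $C(\|h\|+\|h'\|)^3$, this equals $\frac12\big(\langle c_p'(\xi)h,h'\rangle-\langle c_p'(\xi)h',h\rangle\big)$. Assumption 1(ii), (3.9) and (3.10) yield
$$|\Theta_i-\Theta_{i-1}|\le C\varrho(2^{-i}T)^{1/2}V_i+C2^i(2^{-i}T)^{3/2}\le C\varrho^3(g_i+2^{-i/2}).$$
Summing over $i$, we conclude that $|J(I,p)|\le\Gamma_*\varrho^3$.

*Step 4: One further iterate.* Let $I=\{k,\dots,N+1\}$ with $k\le N$, and put $I^-=I\setminus\{N+1\}$. Then $\varrho(I^-,p)\le2\varrho(I,p)$. Lemma 3.3 for $I^-$ gives $\|q_N-p\|\le C\varrho(I,p)$. Hence $|\langle s_N,c(x_N,p)\rangle|\le C\varrho(I,p)^3$ by (3.1), and $\Gamma_{N+1}\le8\Gamma_*+C=:\Gamma^*$. □

For $\delta>0$ and an integer $K\ge0$, we stop the iteration at
$$k_*=\min\{k\ge K:\ \|Eu_k-z^\delta\|\le\tau\delta\}. \tag{3.11}$$
The choice $K=0$ is the rule of [1]. For $\delta=0$ we set $k_*=\infty$.

**Proposition 3.6.** *There is $\varepsilon_1>0$ with the following property. Let $\bar x$ be a solution with $\|\bar x-\hat x\|\le\varepsilon_1$, and suppose that*
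$$\varepsilon:=\|x_0-\bar x\|+w_0+\delta\Big(\sum_{j<K}\beta_j^{-1}\Big)^{1/2}\le\varepsilon_1.$$
*Then, for every finite $N\le k_*$, the iterate $x_N$ is defined and lies in $\mathcal V$, condition* (S$_N$) *holds, and*
$$\|x_N-\bar x\|^2+W_N\le C\varepsilon^2.$$
*The bound $\beta_k\le\beta_0$ is not needed here.*

*Proof.* Let $\Lambda\ge1$ be fixed below. We show by induction that, for $N<k_*$, condition (S$_N$) holds and
$$\|x_j-\bar x\|^2+w_j^2+W_j\le\Lambda\varepsilon^2\qquad(j\le N). \tag{3.12}$$
This is clear for $N=0$. In what follows $C$ is independent of $\Lambda$, while $\varepsilon_1$ is small depending on $\Lambda$.

Assume the claim for some $N<k_*$. By (3.7) and (3.8), we have $x_{N+1}\in\mathcal V$ and
$$\|x_{N+1}-\bar x\|^2+W_{N+1}\le C\Lambda\varepsilon^2.$$
Since $\Gamma_{N+1}\le\Gamma^*$, condition (S$_{N+1}$) holds for small $\varepsilon_1$. This already gives the assertion of the proposition at $N+1$, even if $N+1=k_*$.

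If $N+1<k_*$, sum (3.6) over $0\le j\le N$. The noise terms vanish for $j+1\ge K$, so they add up to at most $C\varepsilon^2$. By (3.1) and Lemma 3.5,
$$|\langle s_0,c(x_0,\bar q)\rangle|+|J(\{1,\dots,N+1\},\bar q)|\le C\Lambda^{3/2}\varepsilon^3.$$
Furthermore, (3.8) implies $\sum_{j\le N+1}d_j^2\le2d_0^2+\sum_{j\le N}\|s_j\|^2$. Altogether,
$$\|x_{N+1}-\bar x\|^2+w_{N+1}^2+W_{N+1}\le C_1(\varepsilon^2+\Lambda^{3/2}\varepsilon^3)$$
with $C_1\ge1$ independent of $\Lambda$. The choice $\Lambda=2C_1$ and $\varepsilon_1\le\Lambda^{-3/2}$ restores (3.12). □

### 3.3 Convergence for Exact Data

**Theorem 3.7 (Convergence for Exact Data).** *Under Assumptions 1–3 there are $\varepsilon_0,C>0$, independent of $\beta_0$, with the following property. If $\delta=0$ and*
$$\varepsilon:=\|x_0-\hat x\|+\beta_0^{-1/2}\|Eu_0-z\|\le\varepsilon_0, \tag{3.13}$$
*then the LMSQP iterates are well defined, stay within distance $C\varepsilon$ of $\hat x$, and converge in norm to a solution $\bar x$. Moreover, $\|Eu_k-z\|=o(\sqrt{\beta_k})$. Under the range condition (2.5), $\varepsilon_0$ and $C$ are independent of $E$.*

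*Proof.* Proposition 3.6, with reference solution $\hat x$, gives the distance bound and $\sum\omega_l<\infty$. By Lemma 3.3, $(q_k)$ is a Cauchy sequence, with limit $\bar q$ say. Since $d_k\to0$, we have $x_k\to\bar x:=x(\bar q)$. Finally, $w_k\to0$ gives the residual estimate, and $\beta_k\le\beta_0$ gives $E\bar u=z$. □

### 3.4 Convergence for Noisy Data

A small residual says nothing about feasibility. If $u_0=\hat u$ but $e(\hat u,q_0)\neq f$, the rule with $K=0$ stops at the nonsolution $x_0$ for every $\delta$. This case must also be excluded in [1, Theorem 3.5]. Alternative (a) below removes the difficulty altogether.

**Theorem 3.8 (Convergence for Noisy Data).** *Let Assumptions 1–3 and (3.13) hold, with $\varepsilon_0$ sufficiently small. Let $\bar x$ be the limit from Theorem 3.7. Stop the perturbed iterates $x_k^\delta$ by (3.11), where either*

*(a) $K=K(\delta)\to\infty$ and $\delta^2\sum_{j<K(\delta)}\beta_j^{-1}\to0$ as $\delta\to0$; or*

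*(b) $K=0$, and every exact-data iterate with $Eu_k=z$ satisfies $e(x_k)=f$.*

*Then $k_*$ is finite for small $\delta>0$, it satisfies $\sum_{j<k_*}\beta_j^{-1}\le C\delta^{-2}$, and*
$$x^\delta_{k_*}\to\bar x\quad\text{in }X\times Q\quad\text{as }\delta\to0.$$
*For geometrically decreasing $\beta_k$, we have $k_*=O(|\log\delta|)$.*

*Proof.* Choose $\varepsilon_0\le\varepsilon_1/2$ so small that $\|\bar x-\hat x\|\le\varepsilon_1$. For small $\delta$, Proposition 3.6 applies with reference solution $\hat x$. Since $w_{j+1}^2\ge\tau^2\delta^2/\beta_j$, the bound on $W_N$ gives all claims about $k_*$.

Let $\delta_n\to0$. Passing to subsequences, we may assume that $k_*$ is constant or tends to infinity.

A constant value $k$ can occur only in case (b). Then $x_k^{\delta_n}\to x_k$ by continuity, and $Eu_k=z$. Hence $x_k$ is a solution. It is a fixed point of the exact iteration, so $x_k=\bar x$.

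If $k_*\to\infty$, fix a large $l$. Apply Proposition 3.6 to the iteration restarted at $x_l^{\delta_n}$, with the parameters $(\beta_{l+j})_j$, the minimal step number $\max\{K-l,0\}$ and the reference solution $\bar x$. By continuity of the first $l$ steps,
$$\limsup_{n\to\infty}\|x_{k_*}^{\delta_n}-\bar x\|\le C\big(\|x_l-\bar x\|+\beta_l^{-1/2}\|Eu_l-z\|\big).$$
The right-hand side tends to zero as $l\to\infty$, by Theorem 3.7. □

**Corollary 3.9.** *Let Assumption 1 and (2.5) hold, and let $S'$ be Lipschitz continuous. Let Assumption 3 hold with $\gamma=0$. Then Theorems 3.7 and 3.8 apply, for every $E$, to the classical Levenberg–Marquardt iteration*
$$q_{k+1}=q_k-\big(\beta_kI+F'(q_k)^*F'(q_k)\big)^{-1}F'(q_k)^*\big(F(q_k)-z^\delta\big).$$
*Here $u_0=S(q_0)$ and $u_{k+1}=S(q_k)+S'(q_k)s_k$, so that (3.11) tests the linearized residual.*

*Proof.* This iteration is the LMSQP method for the equation $u-S(q)=0$. By (2.2) and (2.5) at $x=x(q)$,
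$$S(p)=S(q)+S'(q)\big(p-q+c_p(q)\big).$$
Hence the correction $(x,p)\mapsto c_p(q)$ satisfies (2.5) for that equation. It inherits Assumption 1. □

## 4 Applications

### 4.1 Potentials, Sources and Robin Coefficients

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $D\subset\overline\Omega$ be a compact set with a finite Borel measure. Put $Q=L^2(D)$ and $X=Y=H^1(\Omega)\cap C^\alpha(\overline\Omega)$ with $0<\alpha<1$. For $\mathcal K\in\mathcal L(Q,X)$ and $g_0,g_1\in C^\infty(\mathbb R)$, consider
$$e(u,q)=u+\mathcal K\big(g_0(u)+g_1(u)q\big), \tag{4.1}$$
where $u$ is restricted to $D$ in the argument of $\mathcal K$.

**Proposition 4.1.** *Suppose that $e_u(\hat x)$ is invertible and $g_1(\hat u)$ has no zero on $D$. Then Assumption 1 and (2.5) hold, with $\sigma_n=O(n^{-\alpha/(2d)})$. Consequently, for geometrically decreasing parameters as in Assumption 3, Theorems 3.7 and 3.8 and Corollary 3.9 apply to every $E\in\mathcal L(X,Z)$ and every $\tau>1$.*

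*Proof.* The maps $e$ and $S$ are smooth. With $\tilde u=S(p)$, identity (2.5) holds for
$$c(x,p)=\frac{g_0(\tilde u)-g_0(u)-g_0'(u)(\tilde u-u)+\big(g_1(\tilde u)-g_1(u)\big)p-g_1'(u)(\tilde u-u)q}{g_1(u)}.$$
This is a smooth function of $(u,q),(\tilde u,p)\in C(D)\times L^2(D)$ that vanishes to second order on the diagonal. Thus (i) and the smoothness in (ii) hold, and
$$\|\partial_uc(x(q),p)v\|\le C\|q-p\|\|v\|_{C(D)}.$$
The derivative $\partial_qc$ is a multiplication operator, hence self-adjoint. For (ii) it therefore suffices to prove $\|S'(q)h\|_{C(D)}\le C|h|_*$, where we choose
$$|h|_*=\sup\{\|\mathcal K(\varphi h)\|_{C(D)}:\ \|\varphi\|_{C^\alpha(D)}\le1\}.$$
With $u=S(q)$ and $v_0=-\mathcal K(g_1(u)h)$, we have $\|v_0\|_{C(D)}\le C|h|_*$ and
$$S'(q)h=v_0-e_u(x(q))^{-1}\mathcal K\big((g_0'(u)+g_1'(u)q)v_0\big).$$
This proves (ii).

For (iii), divide $D$ into $O(j^d)$ Borel cells $D_i$ of diameter at most $1/j$, and choose a point in each. Require all functions $\mathcal K(1_{D_i}h)$ to vanish at all chosen points. These are $O(j^{2d})$ continuous linear conditions on $h$.

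Split $\varphi=\varphi_0+\varphi_1$, where $\varphi_0$ is constant on cells, $|\varphi_0|\le1$ and $|\varphi_1|\le j^{-\alpha}$. Then $\|\mathcal K(\varphi_1h)\|_{C(D)}\le Cj^{-\alpha}\|h\|$. The same bound holds for $\mathcal K(\varphi_0h)$, which vanishes at the chosen points and has Hölder norm at most $C\|h\|$. This gives the bound on $\sigma_n$. □

Three standard problems have the form (4.1) after a fixed linear solution operator is applied, which does not change the iterates. In each case $e_u(\hat x)$ is an injective compact perturbation of the identity. The data are assumed regular enough that $\hat u\in X$.

* **Potentials.** Consider $-\Delta u+qu=\phi$ with Dirichlet data, $d\le3$, $\hat q\ge0$ and $\hat u>0$ on $\overline\Omega$. Take $D=\overline\Omega$, $g_0=0$, $g_1(u)=u$, and let $\mathcal K$ be the inverse Dirichlet Laplacian. It maps $L^2$ boundedly into $X$ for some $\alpha>0$ [4, Theorems 8.16 and 8.29]. This covers Example 5.2 of [1] with an arbitrary observation.
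* **Sources.** Consider $-\Delta u+g_0(u)=q$ with Dirichlet data, $d\le3$ and $g_0'\ge0$. Take the same $\mathcal K$ and $g_1=-1$.
* **Robin coefficients.** Let $\Omega\subset\mathbb R^2$ be smooth and $u$ harmonic, with $\partial_\nu u+qu=0$ on a boundary arc $D$ and Neumann data elsewhere. Assume $0\le\hat q\not\equiv0$ and $\hat u>0$ on $D$. Let $\mathcal Kh$ be the harmonic function $v$ with $\partial_\nu v+1_Dv=1_Dh$. Then $\mathcal K$ maps $L^2(D)$ boundedly into $H^{3/2}(\Omega)\subset X$ for $\alpha<1/2$. Take $g_0(u)=-u$ and $g_1(u)=u$. The measurements may be confined to $\partial\Omega\setminus D$.

**Remark 4.2.** Cone conditions fail in this class. In the potential problem, let $E$ be the restriction to a ball $\Omega_0\Subset\Omega$. Put $L=-\Delta+\hat q$ with zero Dirichlet conditions, and let $v\in C_c^\infty(\Omega\setminus\overline{\Omega_0})$.

For $0\le v\not\equiv0$ and $x=(\hat u+tv,\hat q+t)$ with $t>0$, we have $Eu=z$. However,
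$$Ee_u(x)^{-1}r(x,\hat q)=t^2(L+t)^{-1}v|_{\Omega_0}>0$$
by the strong maximum principle. So the cone condition of [1] fails in every neighborhood, with every constant.

The same is true of (1.2). For small $t$, the parameters $p_t=\hat q-tLv/(\hat u+tv)$ satisfy $F(p_t)=z$. Hence (1.2) would force $F'(\hat q)(p_t-\hat q)=0$. Integrating this over $\Omega_0$ and taking the coefficient of $t^2$ gives
$$\int_\Omega\frac{L^{-1}1_{\Omega_0}}{\hat u}\,v\,Lv\,dx=0.$$
The weight is positive. For $v=\chi\sin(jx_1)$ with a fixed nonzero cutoff $\chi$, the integral tends to $+\infty$ with $j$, a contradiction.

### 4.2 Logarithmic Conductivities

This example is not affine in $q$, and it uses both the correction and the cone condition. Let $\Omega$ be smooth, $d\le3$, $X=H_0^1$, $Y=H^{-1}$, $Q=H^2$, and let $E$ be the embedding into $L^2$. Put $A_s=-\operatorname{div}(s\nabla\,\cdot)$ and
$$e(u,q)=A_{\exp q}u,\qquad c(x,p)=\exp(p-q)-1-(p-q).$$
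With $a=\exp q$ we find
$$m(x,\hat q)-z=A_a^{-1}A_{a-\exp\hat q}(u-\hat u),\qquad m(x,p)-m(x,p')=A_a^{-1}A_{\exp p'-\exp p}u.$$
As in [1, Section 4.2], duality and $H^2$-regularity give $\|A_a^{-1}A_sv\|_{L^2}\le C\|s\|_{H^2}\|v\|_{L^2}$. This proves (2.3), with $\gamma$ arbitrarily small on small balls. It also proves (2.4), because with $\tilde a=\exp\tilde q$
$$A_a^{-1}A_su=A_a^{-1}A_s(u-\tilde u)+A_a^{-1}A_{\tilde a}\big(A_{\tilde a}^{-1}A_s\tilde u\big).$$

Since $H^2$ is a Banach algebra, $c$ is smooth, and Assumption 1(i) holds. The operator $c_p'(q)$ is multiplication by $1-\exp(p-q)$. In its skew-symmetric part with respect to the $H^2$ product, the terms with two derivatives on both arguments cancel. The Leibniz rule and $H^{7/4}\subset W^{1,4}\subset L^\infty$ give (ii) with $|h|_*=\|h\|_{H^{7/4}}$. The widths of this seminorm are $O(n^{-1/(4d)})$.

## 5 Sharpness of the Summability Condition

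We use Matsaev's theorem ([17], [5, Chapter III]) in the following form. There is an absolute constant $C_0\ge1$ such that the block upper triangular part of a compact operator $T$, with respect to any finite orthogonal decomposition of a Hilbert space, has norm at most $C_0\|T\|_{\mathfrak M}$. Here $\|T\|_{\mathfrak M}=\sum_n\mathsf s_n(T)/n$ is the Matsaev norm and $\mathsf s_n(T)$ are the singular values. The trigonometric kernels below are modeled on the classical examples for triangular truncation in [5].

**Theorem 5.1.** *Let $\beta_k=\theta^{2k}$ with $0<\theta<1$. Let $(\varsigma_n)$ be positive and nonincreasing with $\sum\varsigma_n/n=\infty$. Then there is a problem with analytic $e$ that satisfies (2.5) and Assumption 1(i), (ii), with widths $\sigma_n\le\varsigma_n$ for $n\ge1$, and has the following property. Every neighborhood of $\hat x$ contains a feasible initial value for which the exact-data LMSQP iterates are unbounded. Their parameter components coincide with the classical Levenberg–Marquardt iterates.*

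*Proof. Step 1: The problem.* We may assume $\varsigma_1\le1$. Put $\alpha_n=\varsigma_{2n}$, so that $\sum\alpha_n/n=\infty$. Choose $0=n_0<n_1<\cdots$ such that
$$L_r:=\sum_{n=1}^{n_r-n_{r-1}}\frac{\alpha_{n_{r-1}+n}}n\ge1+L_1+\dots+L_{r-1}.$$
Let $X=Y=Z=\bigoplus_{r\ge1}L^2(0,1)$ and $H=\bigoplus H_r$, where $(H_rv)(t)=\int_0^1h_r(t,t')v(t')\,dt'$ with
$$h_r(t,t')=2\sum_{n=1}^{n_r-n_{r-1}}\alpha_{n_{r-1}+n}\sin2\pi n(t'-t).$$
The operator $H$ is skew-adjoint, with singular values $\alpha_1,\alpha_1,\alpha_2,\alpha_2,\dots$. It annihilates the function $\mathbf 1_r$ that equals one in the $r$-th block and zero elsewhere. Moreover,
$$\|H_1\oplus\dots\oplus H_r\|_{\mathfrak M}\le\tfrac32(L_1+\dots+L_r)\le3L_r.$$

Set $Q=X\times\mathbb R$, $q=(\xi,\zeta)$, $S(q)=\exp(-\zeta H)\xi$ and $e(u,q)=u-S(q)$, with $f=0$, $z=0$ and $\hat x=0$. For $p=(\tilde\xi,\tilde\zeta)$, condition (2.5) holds with
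$$c(x,p)=\Big(\big(\exp((\zeta-\tilde\zeta)H)-I\big)\tilde\xi+(\tilde\zeta-\zeta)H\xi,\ 0\Big).$$
Differentiation gives (i) and
$$\|c_p'(q)(h,\eta)\|\le C\|q-p\|\big(|\eta|+\|Hh\|\big).$$
So (ii) holds with $|(h,\eta)|_*=|\eta|+\|Hh\|$, and $\sigma_n\le\mathsf s_n(H)\le\varsigma_n$.

Finally, let $E=A^{1/2}$, where $A$ acts on the $r$-th block as multiplication by $\theta^{2R_r(1+t)}$. The numbers $R_r\ge r$ are chosen in Step 5.

*Step 2: The iteration.* The following formulas hold for any bounded self-adjoint $A\ge0$. Put $v_k=S(q_k)$, $\eta_k=\zeta_{k+1}-\zeta_k$ and $B_k=(I+A/\beta_k)^{-1}$. Solving (2.1) gives
$$\eta_k=\frac{\langle Hv_k,(I-B_k)v_k\rangle}{1+\langle Hv_k,(I-B_k)Hv_k\rangle},\qquad v_{k+1}=\exp(-\eta_kH)\big(B_kv_k+\eta_k(I-B_k)Hv_k\big).$$
In particular,
$$v_{k+1}=B_kv_k+g_k,\qquad\|g_k\|\le2|\eta_k|\|v_k\|. \tag{5.1}$$
Let $\Pi_{k,j}=B_{k-1}\cdots B_j$, with $\Pi_{j,j}=I$. For $a,b$ in the first $r$ blocks we claim that
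$$\sum_{k\ge\max\{j,j'\}}|\langle H\Pi_{k,j}a,(I-B_k)\Pi_{k,j'}b\rangle|\le3C_0L_r\|a\|\|b\|. \tag{5.2}$$

Work in these blocks and restrict the sum to $k\le n$. Write $\Pi_{k,j}=\sum_{l=k}^{n+1}\pi_l$, where $\pi_l=\Pi_{l,j}-\Pi_{l+1,j}$ for $l\le n$ and $\pi_{n+1}=\Pi_{n+1,j}$. Put $\pi_k'=(I-B_k)\Pi_{k,j'}$. Both families are nonnegative, with sum at most $I$. Thus $Wa=(\pi_l^{1/2}a)_l$ and $W'b=(\pi_k'^{1/2}b)_k$ define contractions.

The sum in (5.2) is obtained by applying the upper triangular part of $W'HW^*$ to $Wa$ and pairing with $W'b$, after changing the signs of some components of $W'b$. Matsaev's theorem proves the claim.

*Step 3: The linear drift.* Fix $r$ and a starting index $k_r$. Define
$$\mathcal A_r=\sum_{k\ge k_r}\langle H\Pi_{k,k_r}\mathbf 1_r,(I-B_k)\Pi_{k,k_r}\mathbf 1_r\rangle.$$
On the $r$-th block, $\Pi_{k,k_r}$ is multiplication by
$$\varphi_k(t)=\prod_{j=k_r}^{k-1}\big(1+\theta^{2(R_r(1+t)-j)}\big)^{-1}.$$
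Therefore $\mathcal A_r=\iint h_r(t,t')P(t,t')\,dt\,dt'$, where
$$P(t,t')=\sum_{k\ge k_r}\big(\varphi_k(t)-\varphi_{k+1}(t)\big)\varphi_k(t')\in[0,1].$$
Let $t<t'$, and let $k$ be an integer nearest to $R_r(1+(t+t')/2)$. As $R_r\to\infty$, we have $\varphi_k(t)\to0$ and $\varphi_k(t')\to1$. By monotonicity in $k$, this implies $P(t,t')\to1$ and $P(t',t)\to0$. Dominated convergence yields
$$\mathcal A_r\to\iint_{t<t'}h_r(t,t')\,dt\,dt'=L_r/\pi\qquad(R_r\to\infty). \tag{5.3}$$

*Step 4: The nonlinear drift.* Put
$$\nu=\frac1{1000C_0},\qquad\epsilon_r^2=\frac{\nu}{3C_0L_r},\qquad\nu_0=\frac{\nu}{20C_0}.$$
Let $A^{(r)}$ agree with $A$ on the first $r$ blocks and vanish on the others. For the iteration with $A^{(r)}$, the later blocks influence neither $\eta_k$ nor the first $r$ blocks. In this step $v_k$ denotes the component in the first $r$ blocks. Suppose that
$$\|v_{k_r}-\epsilon_r\mathbf 1_r\|\le\nu\epsilon_r. \tag{5.4}$$

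We show by induction that $\sum_{k\ge k_r}|\eta_k|\le2\nu$. If the sum over $k_r\le k<n$ obeys this bound, then (5.1) gives $\|v_k\|\le2\epsilon_r$ for $k_r\le k\le n$, and $\sum_{k_r\le k<n}\|g_k\|\le8\nu\epsilon_r$. Insert
$$v_k=\Pi_{k,k_r}v_{k_r}+\sum_{j=k_r}^{k-1}\Pi_{k,j+1}g_j$$
into the numerator of $\eta_k$ and apply (5.2). This gives $\sum_{k_r\le k\le n}|\eta_k|\le\nu(1+9\nu)^2\le2\nu$.

The denominators lie in $[1,1+4\epsilon_r^2]$. The same expansion therefore yields
$$\Big|\sum_{k\ge k_r}\eta_k-\epsilon_r^2\mathcal A_r\Big|\le\nu\big((1+9\nu)^2-1\big)+8\nu\epsilon_r^2\le30\nu^2.$$
By (5.3), $\sum_{k\ge k_r}\eta_k>\nu_0$ for large $R_r$. In addition $v_k\to0$, because $\sum\|g_k\|<\infty$ and $\Pi_{k,j}\to0$ strongly on these blocks.

*Step 5: Choice of $R_r$.* Consider the initial parameters
$$q_0^{(i)}=\Big(\sum_{r\ge i}\epsilon_r\mathbf 1_r,\ 0\Big),\qquad i\ge1,$$
with their feasible states. They tend to zero, since $L_r\ge2^{r-1}$. Under the iteration with $A^{(r)}$, their components in later blocks remain fixed, because $H\mathbf 1_{r'}=0$ for all $r'$.

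We choose $R_1,R_2,\dots$ and $0=k_1<k_2<\cdots$ inductively. At stage $r$ we require the following for the iteration with $A^{(r)}$ started at $q_0^{(i)}$, for each $i\le r$:

* $\zeta_{k_{j+1}}-\zeta_{k_j}>\nu_0$ for $i\le j\le r$;
* the component of $v_{k_{r+1}}$ in the first $r$ blocks has norm less than $\nu\epsilon_{r+1}$.

Suppose this has been achieved at stage $r-1$. As $R_r\to\infty$, we have $A^{(r)}\to A^{(r-1)}$ in norm, so the iterates up to index $k_r$ converge for each $i\le r$. For large $R_r$ the earlier inequalities for $\zeta$ persist and (5.4) holds. Step 4 then provides $k_{r+1}$.

Finally, $A^{(r)}\to A$ in norm. For the iteration with $A$ started at $q_0^{(i)}$, we obtain $\zeta_{k_{j+1}}-\zeta_{k_j}\ge\nu_0$ for all $j\ge i$. Hence $(\zeta_k)$ is unbounded. □

## 6 Conclusions and Outlook

For geometrically decreasing penalty parameters, the LMSQP method is locally convergent and regularizing when the conditions of Assumption 2 hold modulo an admissible correction. This covers elliptic identification problems with partial observations, for which cone conditions can fail. Under range invariance, $\sum\sigma_n/n<\infty$ is the exact decay condition on the widths that guarantees local convergence for all problems in the class.

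The results are local and give no rate for the parameter error. For a nonzero correction, we have not treated constant or slowly decreasing $\beta_k$, because geometric decay is used in Lemma 3.4. We also do not know whether Theorem 5.1 has an analogue with a unique solution, since the solutions in our example form a line. Parameter constraints and the second-order IRSQP method of [1] are not covered.

## References

[1] M. Burger, W. Mühlhuber, *Iterative regularization of parameter identification problems by sequential quadratic programming methods*, Inverse Problems **18** (2002), 943–970. Numbering follows the preprint.

[2] M. Burger, B. Kaltenbacher, *Regularizing Newton–Kaczmarz methods for nonlinear ill-posed problems*, SIAM J. Numer. Anal. **44** (2006), 153–182.

[3] P. Deuflhard, H. W. Engl, O. Scherzer, *A convergence analysis of iterative methods for the solution of nonlinear ill-posed problems under affinely invariant conditions*, Inverse Problems **14** (1998), 1081–1106.

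[4] D. Gilbarg, N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. (Springer, Berlin, 1983).

[5] I. C. Gohberg, M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space* (AMS, Providence, 1970).

[6] M. Hanke, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems **13** (1997), 79–95.

[7] M. Hanke, A. Neubauer, O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math. **72** (1995), 21–37.

[8] M. Hochbruck, M. Hönig, *On the convergence of a regularizing Levenberg–Marquardt scheme for nonlinear ill-posed problems*, Numer. Math. **115** (2010), 71–79.

[9] A. Ishida, S. Nagayasu, G. Nakamura, *Convergence analysis of Levenberg–Marquardt method for inverse problem with Hölder stability estimate*, Preprint (2025).

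[10] D. Jiang, H. Feng, J. Zou, *Quadratic convergence of Levenberg–Marquardt method for elliptic and parabolic inverse Robin problems*, arXiv:1507.01711.

[11] Q. Jin, *On a regularized Levenberg–Marquardt method for solving nonlinear inverse problems*, Numer. Math. **115** (2010), 229–259.

[12] B. Kaltenbacher, *Some Newton-type methods for the regularization of nonlinear ill-posed problems*, Inverse Problems **13** (1997), 729–753.

[13] B. Kaltenbacher, *Regularization based on all-at-once formulations for inverse problems*, arXiv:1603.05332.

[14] B. Kaltenbacher, *Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance*, arXiv:2209.12596.

[15] B. Kaltenbacher, A. Kirchner, B. Vexler, *Goal oriented adaptivity in the IRGNM for parameter identification in PDEs II: all-at-once formulations*, arXiv:1310.6576.

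[16] A. Leitão, F. Margotti, B. F. Svaiter, *Range-relaxed criteria for choosing the Lagrange multipliers in the Levenberg–Marquardt method*, arXiv:2011.05890.

[17] V. I. Matsaev, *On a class of completely continuous operators*, Dokl. Akad. Nauk SSSR **139** (1961), 548–551.

[18] L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math. **67** (1936), 251–282.
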